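# On the Hardness of Lowering LSH Distortion on a Given Data Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distortion of a similarity is the smallest factor within which the collision probabilities of a locality sensitive hash (LSH) can approximate it. Chierichetti, Kumar, Panconesi, and Terolli determined this factor for several similarities when one scheme must serve the whole universe. We show that tailoring the scheme to a given data set cannot improve their main bounds efficiently in the worst case, unless NP = RP. For every fixed $\varepsilon>0$, it is NP-hard to distinguish data sets that have an exact LSH from data sets of distortion at least $n^{1/2-\varepsilon}$ for cosine on nonnegative vectors in $\mathbb R^n$, at least $2-\varepsilon$ for Braun–Blanquet and Sørensen–Dice, and at least $1/\gamma-\varepsilon$ for the generalized Sørensen similarity with fixed $0<\gamma<1$. The exponent $1/2$ and the constants $2$ and $1/\gamma$ are optimal.

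**Key words.** locality sensitive hashing, distortion, hardness of approximation

**AMS subject classifications.** 68Q17, 68R99

## 1. Introduction.

An LSH for a similarity $S$ is a random hash function under which any two objects $X,Y$ collide with probability $S(X,Y)$. Many common similarities have none. Chierichetti, Kumar, Panconesi, and Terolli [7] therefore studied the *distortion* of $S$, the least $\delta$ for which all collision probabilities can be kept between $S/\delta$ and $S$. They proved that it is $\Theta(\sqrt n)$ for cosine in dimension $n$, and that it tends to $2$ for Braun–Blanquet and Sørensen–Dice.

Their lower bounds come from special configurations, such as the family of all $k$-subsets of a ground set. A data set need not contain anything like these, and the experiments in [7] found average distortion below the worst case. The natural way to improve their bounds is thus to inspect the data before choosing the scheme. We consider the most favorable version of this plan: *if a data set is promised to have an exact LSH, how small a distortion can be attained efficiently?*

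**Hardness thresholds.** For cosine, Braun–Blanquet, Sørensen–Dice, and the family $\mathrm{SORENSEN}_\gamma$, the promise is essentially of no help. The worst-case distortion is also the threshold of NP-hardness. Table 1 lists the results.

TABLE 1. *It is NP-hard to distinguish distortion 1 from distortion at least the hardness factor. Here $\varepsilon>0$, $0<\gamma<1$, and the integer $r\ge2$ are fixed. The size ratio is the largest set size divided by the smallest.*

| Name | Data sets | Hardness factor | Efficiently attainable distortion |
|---|---|---|---|
| Cosine | nonnegative unit vectors in $\mathbb R^n$ | $n^{1/2-\varepsilon}$ (Theorem 5.1) | $6\sqrt n$ [7] |
| Cosine | $N$ nonnegative unit vectors | $N^{1/2-\varepsilon}$ (Theorem 4.3) | $2\lceil\sqrt N\rceil$ (Theorem 4.3) |
| Braun–Blanquet, Sørensen–Dice | sets of one constant size | $2-\varepsilon$ (Theorem 6.1) | $2$ (MinHash) |
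| $\mathrm{SORENSEN}_\gamma$ | sets | $1/\gamma-\varepsilon$ (Theorem 4.2) | $1/\gamma$ (MinHash) |
| Cosine on sets | size ratio at most $r$ | $\sqrt r$ (Theorem 4.2) | $\sqrt r+1/\sqrt r$ (MinHash) |
| Simpson | size ratio at most $r$ | $r$ (Theorem 4.2) | $r+1$ (MinHash) |
| Simpson | subsets of $[n]$ | $n^{1/2-\varepsilon}$ (Theorem 5.1) | $n$ (MinHash) |

The last row leaves a polynomial gap. We do not treat the Sokal–Sneath and Forbes similarities, which also appear in [7].

**Three methods.** The center method of [7] uses one object that is similar to many mutually dissimilar objects. Our *hidden clique method* places a graph on those objects, so that the center can be hashed well only with the help of large cliques. This settles $\mathrm{SORENSEN}_\gamma$.

For cosine, that construction uses many disjoint copies of a graph, and the copies cost too many dimensions. The *many centers method* lets all copies share the coordinates that encode the edges. It keeps the copies apart by means of centers indexed by the words of a code. This gives the optimal exponent.

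Braun–Blanquet passes the center test [7, Lemma 6.2] and needs a different approach. The *sparse $k$-sets method* shows that the factor 2 persists in any family of $k$-sets with uniform marginals, small pair correlations, and random-like coverage. A reduction in the style of Feige [8] makes such families hard to tell from exactly hashable ones.

**Consequences for lower bound tools.** The same results limit tests for non-LSHability. Unless NP = coNP, every sound test with short, efficiently checkable certificates misses some data set of cosine distortion at least $n^{1/2-\varepsilon}$ (section 7).

## 2. Related work.

MinHash, the LSH for the Jaccard similarity, is analyzed in [3]. Charikar [4] gave necessary conditions for the existence of an LSH. Distortion was introduced in [7] and has since been studied for similarities on permutations [5, 17]. These distortion bounds concern entire universes.

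The closest computational result is by Chierichetti, Kumar, and Mahdian [6]. They showed that it is NP-hard to decide whether an arbitrary $N\times N$ similarity matrix has an LSH or is at $\ell_1$-distance at least $N^{2-\varepsilon}$ from every matrix that does. To our knowledge their reduction also starts from graph coloring, and we claim no novelty for Lemma 4.1 as a statement about arbitrary matrices. Our contribution is hardness for specific similarities, with gaps that match their worst-case distortion.

The reduction in section 6 adapts Feige's reduction for maximum coverage [8]. The use of 3-coloring to obtain many disjoint perfect covers comes from Feige, Halldórsson, Kortsarz, and Srinivasan [9]. Feige, Lovász, and Tetali [11] used coverage bounds at all budgets simultaneously. Bavarian et al. [2] proved a related information-theoretic optimality result for MinHash in correlated sampling.

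Dependence on the data does improve the running-time exponent of near-neighbor search [1], which is a different objective. For metrics, the least Euclidean distortion of a given input can be approximated arbitrarily well in polynomial time [12]. Embedding into a fixed dimension, in contrast, is hard to approximate within polynomial factors [13].

## 3. Preliminaries.

We write $[n]=\{1,\dots,n\}$. A *similarity* is a symmetric function $S$ with values in $[0,1]$ and $S(X,X)=1$. The cosine of two nonnegative unit vectors is their inner product. Each set similarity that we consider equals $|X\cap Y|$ divided by one of the following quantities:

- $\max(|X|,|Y|)$ for Braun–Blanquet;
- $\min(|X|,|Y|)$ for Simpson;
- $\sqrt{|X||Y|}$ for cosine on sets;
- $|X\cap Y|+\gamma|X\triangle Y|$ for $\mathrm{SORENSEN}_\gamma$, where $\gamma=1/2$ gives Sørensen–Dice.

MinHash has collision probability $|X\cap Y|/|X\cup Y|$. Comparing denominators gives its entries in Table 1.

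A *data set* $D$ is an explicit list of distinct nonempty sets, or of distinct nonnegative unit vectors with rational entries.

**Definition 3.1** (distortion on a data set). *A random function $h$ on $D$ has distortion at most $\delta$ if*
$$S(X,Y)/\delta\le\Pr[h(X)=h(Y)]\le S(X,Y)\qquad\text{for all }X,Y\in D.$$
*The least attainable $\delta$ is denoted $\mathsf{distortion}(S;D)$. If it is 1, then $D$ is* LSHable. *We call $S$* $\delta$-hard *on a class of data sets if, within that class, it is NP-hard to distinguish $\mathsf{distortion}(S;D)=1$ from $\mathsf{distortion}(S;D)\ge\delta$.*

Following [7], we view a hash function as a partition of $D$, and call it *acceptable* if no part contains two objects of similarity zero. Its *value* under a distribution $\nu$ on pairs is the probability that a pair drawn from $\nu$ lies in one part. All our lower bounds use the averaging principle of [7].

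**Lemma 3.2.** *Suppose that $S\ge\rho$ on the support of $\nu$ and that every acceptable partition has value at most $\beta$. Then $\mathsf{distortion}(S;D)\ge\rho/\beta$.*

*Proof.* A scheme of finite distortion $\delta$ uses only acceptable partitions, and their expected value is at least $\rho/\delta$. □

**Known hardness results.** The first result is the gap form of the hardness of chromatic number, stated for the complement graph. It was proved by Feige and Kilian and derandomized by Zuckerman.

**Theorem 3.3** ([10, 16]). *For every $\eta>0$, it is NP-hard to distinguish the following cases for a graph $G$ on $m$ vertices.*

- YES: *the vertices can be partitioned into at most $m^\eta$ cliques.*
- NO: *every clique has at most $m^\eta$ vertices.*

We may assume that $m$ exceeds any fixed constant.

For the second result, let $G=(V,E)$ be a graph and $u$ a positive integer. Draw $w=(w_1,\dots,w_u)$ uniformly from $E^u$. Form $v=(v_1,\dots,v_u)$ by independently taking a uniform endpoint of each $w_i$.

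A *label* of $w$ assigns, separately for each $i$, two distinct colors from $[3]$ to the endpoints of $w_i$. The set $\Sigma_w$ of these labels has size $6^u$. Reading off the colors of $v_1,\dots,v_u$ defines a $2^u$-to-one map $\pi_{w,v}:\Sigma_w\to[3]^u$.

**Theorem 3.4** ([14, 15]). *For every $\eta>0$ there is a $u$ for which it is NP-hard to distinguish the following cases.*

- YES: *$G$ is 3-colorable.*
- NO: *all labelings $A(w)\in\Sigma_w$ and $B(v)\in[3]^u$ satisfy $\Pr[\pi_{w,v}(A(w))=B(v)]\le\eta$.*

Indeed, Petrank [14] gives a constant $c>0$ for which 3-colorable graphs are NP-hard to distinguish from graphs in which every 3-coloring leaves at least a $c$ fraction of the edges monochromatic. For the latter graphs and $u=1$, the probability above is at most $1-c/2$. Raz's parallel repetition theorem [15] reduces it to $\eta$.

## 4. The hidden clique method.

We begin with a single center. When $H$ has no edges, part (i) below is the center method of [7].

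**Lemma 4.1.** *Let $H$ be a graph with $M$ vertices, maximum degree less than $d$, and clique number at most $\omega$. Let $0<p\le s\le1$. Suppose that $D=V(H)\cup\{Y\}$, that every vertex has similarity $p$ to $Y$, and that distinct vertices have similarity $s$ if adjacent and $0$ otherwise.*

*(i) The distortion is at least $pM/\omega$.*

*(ii) If $V(H)$ has a partition into $\chi$ cliques and $p\chi+2ds\le1$, then $D$ is LSHable.*

*Proof.* For (i), pair $Y$ with a uniform vertex. In an acceptable partition, the vertices that share a part with $Y$ form a clique. The value is therefore at most $\omega/M$, and Lemma 3.2 applies.

For (ii), greedily split the edges into at most $2d$ matchings. Choose among the following mutually exclusive actions, leaving all other objects as singletons.

- Each clique of the partition is chosen with probability $p$. It forms one part together with $Y$.
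- Each matching is chosen with probability $s$. Each of its edges then becomes a part, with probability $1-p/s$ if the edge lies inside a clique of the partition and with probability $1$ otherwise.

With the remaining probability, do nothing. Each vertex collides with $Y$ with probability $p$. Adjacent vertices collide with probability $s$, and nonadjacent vertices never collide. □

### 4.1. Generalized Sørensen–Dice, Simpson, and cosine on sets.

**Theorem 4.2.** *For fixed $0<\gamma<1$ and $0<\varepsilon<1/\gamma-1$, the similarity $\mathrm{SORENSEN}_\gamma$ is $(1/\gamma-\varepsilon)$-hard. For every fixed integer $r\ge2$, Simpson is $r$-hard and cosine on sets is $\sqrt r$-hard on data sets of size ratio at most $r$.*

*Proof.* For $\mathrm{SORENSEN}_\gamma$, put $\kappa=1/\gamma$ and choose an integer $r\ge2$ with $r/(\gamma(r+1))>1/\gamma-\varepsilon$. For the other two similarities put $\kappa=1$. Take $G$ from Theorem 3.3 with $\eta=1/4$, and set
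$$R=\lceil m^{1/4}\rceil,\qquad C=\lceil8\kappa\rceil,\qquad a=Cm,\qquad g=rC.$$

The center is the set $Y=[g]\times V(G)$, of size $ra$. For $(c,v,j)\in[g]\times V(G)\times[R]$, the set $X_{c,v,j}$ consists of:

- the element $(c,v)$;
- an element $(c,e,j)$ for every edge $e$ at $v$;
- enough private elements to bring its size to $a$.

Each such set meets $Y$ in one element. Two of them meet precisely when they have the same $c$ and either the same $v$, or the same $j$ and adjacent vertices. They then share exactly one element.

Their intersection graph $H$ thus consists of $g$ copies of the Cartesian product of $G$ with $K_R$. It has $M=raR$ vertices, maximum degree less than $d=2m$, and clique number $\max(R,\omega(G))$, where $\omega(G)$ is the clique number of $G$. Lemma 4.1 applies with the following values.

| Similarity | $p$ | $s$ |
|---|---|---|
| $\mathrm{SORENSEN}_\gamma$ | $1/(1+\gamma((r+1)a-2))$ | $1/(1+\gamma(2a-2))$ |
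| Simpson | $1/a$ | $1/a$ |
| Cosine on sets | $1/(a\sqrt r)$ | $1/a$ |

In every row, $p\le s\le\kappa/a$.

In the YES case, $H$ has a partition into $\chi\le gR^2$ cliques. For large $m$,
$$p\chi+2ds\le\frac{\kappa rR^2}{m}+\frac{4\kappa}{C}\le1,$$
so the data set is LSHable.

In the NO case, the distortion is at least $pM/R=pra$. This equals $r$ for Simpson and $\sqrt r$ for cosine on sets. For $\mathrm{SORENSEN}_\gamma$ it tends to $r/(\gamma(r+1))$ as $m$ grows. □

### 4.2. Cosine on few vectors.

A data set may have far fewer vectors than dimensions. The bound $O(\sqrt n)$ can then be improved, and the improvement is essentially optimal.

**Theorem 4.3.** *Given $N$ nonnegative unit vectors in $\mathbb R^n$, one can sample in expected polynomial time from a scheme of cosine distortion at most $2\lceil\sqrt{\min(n,N)}\rceil$. For every fixed $0<\varepsilon<1/2$, cosine is $N^{1/2-\varepsilon}$-hard when the dimension is unrestricted.*

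*Proof.* Put $\Lambda=\lceil\sqrt{\min(n,N)}\rceil$ and $b_i=\max_{x\in D}x(i)$. Then $\sum_i b_i^2\le\min(n,N)\le\Lambda^2$. For each $i$ with $b_i>0$, take a separate cube $[0,1]^D$ carrying a uniform measure of total mass $b_i^2/\Lambda$. Let $A_x$ contain, from each cube $i$, the points whose coordinate indexed by $x$ is at most $x(i)/b_i$.

By Cauchy–Schwarz, $A_x$ has measure $\sum_i b_ix(i)/\Lambda\le1$. Add a private region to make its measure exactly 1. For $x\ne y$, the intersection $A_x\cap A_y$ has measure $z=\langle x,y\rangle/\Lambda$.

Now apply MinHash: draw independent points from the normalized measure, and hash $x$ to the index of the first point in $A_x$. The collision probability is $z/(2-z)$, which lies in $[z/2,z]$. The total measure is at most $\Lambda+N$, so polynomially many draws suffice in expectation. Only the membership bits of each point need to be sampled.

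For hardness, take $G$ from Theorem 3.3. Let $R=\lceil m^\eta\rceil$ and $c=\lceil2\sqrt m\rceil$, and let $H$ consist of $m$ disjoint copies of $G$. Use one coordinate for each vertex and each edge of $H$.

The center equals $1/m$ on all $m^2$ vertex coordinates. The vector of a vertex equals $1/(9R)$ on its own coordinate and $1/c$ on its incident edges. Its squared norm so far is less than 1 and is a multiple of $(9Rc)^{-2}$. Complete it to a unit vector with private coordinates of value $1/(9Rc)$.

Lemma 4.1 applies with $d=m$, $p=1/(9Rm)$, and $s=c^{-2}\in[1/(9m),1/(4m)]$. In the YES case $\chi\le mR$, so $p\chi+2ds\le1/9+1/2$. In the NO case the distortion is at least $m/(9R^2)$. Since $N=m^2+1$, it suffices to take $\eta<\varepsilon$. □

## 5. The many centers method.

The last construction can use on the order of $m^3$ edge coordinates for a gap of about $m$. In this section we obtain nearly the same gap in about $m^2$ dimensions.

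**Theorem 5.1.** *For every fixed $0<\varepsilon<1/2$, cosine is $n^{1/2-\varepsilon}$-hard on nonnegative unit vectors in $\mathbb R^n$, and Simpson is $n^{1/2-\varepsilon}$-hard on subsets of $[n]$.*

We define an abstract similarity (section 5.1), bound its distortion in both cases (section 5.2), and realize it by vectors and by sets (section 5.3).

### 5.1. The construction.

Fix an integer $t\ge2/\varepsilon$. Take a graph $G$ on $[m]$ from Theorem 3.3 with $\eta=1/t$, and let $R=\lceil m^{1/t}\rceil$. Let $\ell$ and $q$ be the least powers of 4 with $\ell\ge m$ and $q\ge12R$. For large $m$,
$$q<\ell,\qquad 2t<\ell,\qquad q^{2t}\ge m\ell.$$

We need a family $F$ of functions $[\ell]\to[q]$ such that the values of a uniform $f\in F$ at any $2t+1$ distinct arguments are independent and uniform. Identify $[\ell]$ with the field of order $\ell$, and $[q]$ with a vector space over $\mathbb F_2$. Compose each polynomial of degree at most $2t$ with a fixed surjective $\mathbb F_2$-linear map onto $[q]$, and let $F$ be the set of resulting functions. By linearity, a uniform polynomial yields a uniform member of $F$. Interpolation gives the required independence, and $|F|\le\ell^{2t+1}$.

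Put $\Omega=[\ell]\times[q]$, and identify each $f\in F$ with its graph, an $\ell$-subset of $\Omega$. The data set has a *center* $Y_f$ for each $f\in F$ and a *leaf* $X_{v,w}$ for each $(v,w)\in[m]\times\Omega$. The leaves with a given $v$ form the *fiber* of $v$.

Let $p$ and $\sigma$ satisfy
$$0<p\le\frac1{\ell q},\qquad mp\le\sigma\le\frac34.\tag{5.1}$$
For distinct objects, define
$$
\begin{aligned}
S(Y_f,Y_{f'})&=|f\cap f'|/\ell,\\
S(X_{v,w},Y_f)&=p&&\text{if }w\in f,\\
S(X_{v,w},X_{v',w'})&=p&&\text{if }vv'\text{ is an edge of }G,\\
S(X_{v,w},X_{v,w'})&=\sigma,
\end{aligned}\tag{5.2}
$$
and let all remaining similarities between distinct objects be zero.

### 5.2. The distortion of the construction.

**Lemma 5.2.** *If the vertices of $G$ can be partitioned into at most $R$ cliques, then (5.2) is LSHable.*

*Proof.* Call the cliques of the partition *classes*. Split the edges of $G$ into $m$ matchings according to $v+v'\bmod m$.

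Draw $i\in[\ell]$ uniformly, and place each $Y_f$ in bucket $f(i)$. This realizes the similarities between centers. Independently of $i$, choose one of the following mutually exclusive actions for the leaves. Any leaf that is not placed remains a singleton.

(a) Each class $K$ is chosen with probability $p\ell$. For every $v\in K$ and $c\in[q]$, put $X_{v,(i,c)}$ in bucket $c$.

(b) Each matching is chosen with probability $2p$. Process each of its edges $vv'$, with $v<v'$, as follows.

- If $v$ and $v'$ are in different classes, then with probability $1/2$ put both fibers in one new bucket.
- If they are in the same class, open two new buckets numbered 0 and 1, and draw a uniform function $z:\Omega\to\{0,1\}$. For every $w$, put $X_{v,w}$ in new bucket $z(w)$ and $X_{v',w}$ in new bucket $1-z(w)$.

(c) With probability $3/4$, treat the fibers separately. The fiber of $v$ becomes a new bucket with probability $\frac43(\sigma-p\deg v)$, which lies in $[0,1]$ by (5.1).

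Actions (a) and (b) have total probability at most $p\ell R+2pm\le(R+2)/q\le1/4$. With any probability left over, do nothing.

A leaf and a center can collide only in (a). For $X_{v,(j,c)}$ and $Y_f$, this happens exactly when the class of $v$ is chosen, $i=j$, and $f(j)=c$. The probability is $p$ if $(j,c)\in f$ and zero otherwise.

Next consider $X_{v,w}$ and $X_{v',w'}$ with $v\ne v'$. They never collide if $v,v'$ are nonadjacent. If $v,v'$ are in the same class and $w=w'$, then (a) contributes $p$ and (b) contributes nothing. In every other adjacent case, (a) contributes nothing and (b) contributes $2p\cdot\frac12=p$.

Finally, two distinct leaves in the fiber of $v$ never collide in (a). They receive $p$ from each edge at $v$ in (b), and $\sigma-p\deg v$ from (c). The total is $\sigma$. □

**Lemma 5.3.** *If every clique of $G$ has at most $R$ vertices, then (5.2) has distortion at least $pm\ell/(3tR)$.*

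*Proof.* Draw the pair $(X_{v,w},Y_f)$ by choosing $v\in[m]$, $f\in F$, and then $w\in f$ uniformly. Its similarity is $p$. Conditioned on $f$, the leaf is uniform among $m\ell$ leaves. Conditioned on the leaf, $f$ is uniform among the members of $F$ that contain $w$.

Fix an acceptable partition. For a part $P$, let $K_P\subseteq[m]$ and $T_P\subseteq\Omega$ be the sets of first and second indices of its leaves. By acceptability, $K_P$ is a clique, and $T_P\subseteq f$ for every $Y_f\in P$. Call $P$ *narrow* if $|T_P|\le2t$, and *wide* otherwise.

A narrow part has at most $2tR$ leaves. Conditioning on $f$ shows that the pair collides in a narrow part with probability at most $2tR/(m\ell)$.

Now condition on a leaf $X_{v,w}$ that lies in a wide part $P$. A collision requires $T_P\subseteq f$. This is impossible if two points of $T_P$ have the same first coordinate. Otherwise it prescribes at least $2t$ values of $f$ beyond the one given by $w$. It then has conditional probability at most $q^{-2t}\le1/(m\ell)$.

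The partition therefore has value at most $3tR/(m\ell)$, and Lemma 3.2 applies. □

### 5.3. Proof of Theorem 5.1.

For $v\in[m]$, let $E_v$ consist of the edges at $v$ and $\ell-\deg v$ dummy items that belong to $v$ alone. Thus $|E_v|=\ell$. For $v\ne v'$, the sets $E_v$ and $E_{v'}$ share one item if $vv'$ is an edge and none otherwise.

*Cosine.* The coordinates are the elements of $[\ell]\times\Omega$, the items of $\bigcup_vE_v$, and some private coordinates. The center $Y_f$ equals $1/\ell$ on $[\ell]\times f$. The leaf $X_{v,w}$ equals

- $1/q$ on the coordinate $(v,w)$;
- $1/\sqrt{\ell q}$ on $E_v$;
- $1/q$ on $q^2-q-1$ coordinates private to this leaf.

All other entries are zero. These are unit vectors, and they are rational because $\ell q$ is a power of 4. Their inner products are given by (5.2) with $p=1/(\ell q)$ and $\sigma=1/q$, which satisfy (5.1). The dimension is
$$n\le\ell^2q+m\ell+m\ell q^3\le3\ell^2q^3.$$

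*Simpson.* Identify $\Omega$ with $\mathbb F_2^{\log_2(\ell q)}$. Let $Y_f=[\ell]\times f$ and
$$X_{v,w}=\{(v,w)\}\ \cup\ E_v\ \cup\ \{(v,y,\langle y,w\rangle):y\in\Omega\setminus\{0\}\},$$
where the triples are new elements and the inner product is over $\mathbb F_2$.

A leaf has size $a=\ell(q+1)\le\ell^2=|Y_f|$. Two distinct leaves in one fiber share $\ell+\ell q/2-1$ elements. Hence Simpson is given by (5.2) with $p=1/a$ and $\sigma=(\ell+\ell q/2-1)/a$, which again satisfy (5.1). The ground set has size $n\le4\ell^2q$.

Both data sets can be built in polynomial time, and both have $n=O(m^{2+3/t})$. In the YES case they are LSHable by Lemma 5.2. In the NO case, Lemma 5.3 gives distortion at least
$$\frac{m}{3tR(q+1)}\ge c_t\,m^{1-2/t}$$
for a constant $c_t>0$. Since $t\ge2/\varepsilon$, we have $1-2/t>(2+3/t)(1/2-\varepsilon)$. The distortion thus exceeds $n^{1/2-\varepsilon}$ for large $m$. □

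## 6. The sparse $k$-sets method.

On sets of size $k$, Braun–Blanquet, Sørensen–Dice, Simpson, and cosine all equal $|X\cap Y|/k$. The next theorem therefore applies to all four.

**Theorem 6.1.** *For every $0<\varepsilon<1$ there is a constant $k$ such that Braun–Blanquet is $(2-\varepsilon)$-hard on families of $k$-sets.*

We first prove a lower bound for general families of $k$-sets (section 6.1). We then give the reduction (section 6.2) and verify the hypotheses of that bound in the NO case (section 6.3).

### 6.1. From coverage to distortion.

**Lemma 6.2.** *Let $X$ be a random $k$-subset of an $n$-set $Z$, let $D$ be its support, and put $\theta=k/n$. Suppose that, for some $L,\xi>0$,*

*(i) $\Pr[z\in X]=\theta$ for every $z\in Z$;*

*(ii) $\Pr[z'\in X\mid z\in X]\le1/L$ for all $z\ne z'$;*

*(iii) $\Pr[X\cap T\ne\varnothing]\le1-e^{-\theta|T|}+\xi$ for every $T\subseteq Z$.*

*Let $\nu$ draw a uniform $z\in Z$ and then two independent copies of $X$ conditioned on containing $z$. For Braun–Blanquet, every acceptable partition of $D$ has value at most*
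$$\frac{1/2+2\xi}{k}+\frac kL.$$

*Proof.* For a part $P$, write $\mu_z(P)=\Pr[X\in P\mid z\in X]$. The value of the partition is $\frac1n\sum_z\sum_P\mu_z(P)^2$. Say that $P$ is *rooted at $z$* if the intersection of its members is exactly $\{z\}$.

Suppose that $P$ is not rooted at $z$. If some $X_0\in P$ omits $z$, then every member of $P$ contains one of the $k$ elements of $X_0$, by acceptability. Otherwise all members contain a common element $z'\ne z$. In both cases, (ii) gives $\mu_z(P)\le k/L$. As $\sum_P\mu_z(P)=1$, these terms contribute at most $k/L$ to the value.

Let $a_z\in[0,1]$ be the sum of $\mu_z(P)$ over the parts rooted at $z$. The remaining terms contribute at most $Q/k$, where $Q=\theta\sum_za_z^2$. By (i), $\theta a_z$ is the probability that $X$ lies in a part rooted at $z$. These events are disjoint for different $z$, and each implies $z\in X$. Hence (iii) gives
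$$\theta\sum_{z\in T}a_z\le1-e^{-\theta|T|}+\xi\qquad\text{for every }T\subseteq Z.\tag{6.1}$$

Arrange the $a_z$ in nonincreasing order. Let $a(x)$ take these values on consecutive intervals of length $\theta$ starting at 0, and let $a(x)=0$ for $x\ge k$. Put $T_y=\{z:a_z>y\}$ and $\lambda_y=\theta|T_y|$. Applying (6.1) to each $T_y$ yields
$$
\begin{aligned}
Q=\int_0^\infty a(x)^2\,dx&=\int_0^1\!\int_0^{\lambda_y}a(x)\,dx\,dy
\le\xi+\int_0^1\!\int_0^{\lambda_y}e^{-x}\,dx\,dy\\
&=\xi+\int_0^\infty a(x)e^{-x}\,dx\le\xi+\frac Q2+\frac14.
\end{aligned}
$$
The last step uses $a(x)e^{-x}\le(a(x)^2+e^{-2x})/2$. Thus $Q\le1/2+2\xi$. □

### 6.2. The reduction.

Fix a rational $0<\xi\le\varepsilon/12$. Take $u$ and $G=(V,E)$ from Theorem 3.4 with $\eta=\xi^3$. Put $k=6^u$ and $L=\lceil k^2/\xi\rceil$. The ground set is
$$Z=\{(w,\alpha,j):w\in E^u,\ \alpha\in\Sigma_w,\ j\in[L]\},$$
so that $\theta=k/|Z|=1/(L|E|^u)$. Generate a random set $X$ as follows.

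1. Draw $v$ from its marginal distribution.
2. Independently for each $\tau\in[3]^u$, draw $w^\tau$ from the distribution of $w$ conditioned on $v$.
3. For each $\tau$ and each $\alpha\in\Sigma_{w^\tau}$ with $\pi_{w^\tau,v}(\alpha)=\tau$, insert $(w^\tau,\alpha,j)$ with a fresh uniform $j\in[L]$.

Let $X_\tau$ be the set of the $2^u$ elements inserted for $\tau$. Given $v$, a pair $(w,\alpha)$ can be used only for $\tau=\pi_{w,v}(\alpha)$. No pair is used twice, and so $|X|=k$. The data set $D$ is the support of $X$. Since $u$ and $L$ are constants, it can be listed in polynomial time.

An element $(w,\alpha,j)$ belongs to $X$ with probability $\sum_v\Pr[v]\Pr[w\mid v]/L=\theta$. This is hypothesis (i) of Lemma 6.2. Two distinct elements with the same $(w,\alpha)$ never occur together, and elements with different $(w,\alpha)$ receive independent last coordinates. This gives (ii).

**Lemma 6.3.** *If $G$ is 3-colorable, then $D$ is LSHable.*

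*Proof.* Fix a proper 3-coloring $\varphi$. For each $u$-tuple $g$ of permutations of $[3]$, define labelings $A_g$ and $B_g$ by using the coloring $g_i\circ\varphi$ in position $i$. Then $\pi_{w,v}(A_g(w))=B_g(v)$ always holds. Moreover, for each $w$, the map $g\mapsto A_g(w)$ is a bijection onto $\Sigma_w$.

Define the *type* of $(w,\alpha,j)$ to be the $g$ with $A_g(w)=\alpha$. Every $X\in D$ has an element of each type $g$, obtained from $\tau=B_g(v)$ and $\alpha=A_g(w^\tau)$. There are $k$ types, so $X$ has exactly one element of each.

Choose a uniform type, and hash each set to its element of that type. Two sets $X,Y$ collide with probability $|X\cap Y|/k$. □

### 6.3. Proof of Theorem 6.1.

We verify hypothesis (iii) in the NO case. Fix a nonempty $T\subseteq Z$ and put $\lambda=\theta|T|$. If $\lambda>1/\xi$, then $e^{-\lambda}<\xi$ and (iii) is trivial. Assume that $\lambda\le1/\xi$.

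Let $b(w,\alpha)$ be the fraction of $j\in[L]$ with $(w,\alpha,j)\in T$. The numbers $\lambda_w=\sum_\alpha b(w,\alpha)$ have mean $\lambda$. Put
$$p_{v,\tau}=\Pr[X_\tau\cap T\ne\varnothing\mid v],\qquad M_v=\max_\tau p_{v,\tau},$$
and let $B(v)$ be a value of $\tau$ that attains the maximum.

Set $\Lambda=\sqrt{\lambda/\eta}$, and call $w$ *heavy* if $\lambda_w>\Lambda$. Label heavy tuples arbitrarily. For every other $w$, choose $A(w)$ at random so that $\Pr[A(w)=\alpha]\ge b(w,\alpha)/\Lambda$ for all $\alpha$. A union bound over the labels that project to $B(v)$ gives
$$M_v\le\Pr[w\text{ is heavy}\mid v]+\Lambda\Pr[\pi_{w,v}(A(w))=B(v)\mid v].$$
Average over $v$, using Markov's inequality for the first term and the NO condition for the second. We obtain
$$\mathbb E M_v\le\lambda/\Lambda+\Lambda\eta=2\sqrt{\lambda\eta}\le2\xi.\tag{6.2}$$

For finitely many numbers $p_i\in[0,1]$ with maximum $M$, telescoping and the bound $e^{-p}-1+p\le p^2/2$ give
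$$
\begin{aligned}
e^{-\sum_ip_i}-\prod_i(1-p_i)
&=\sum_i\Big(\prod_{j<i}(1-p_j)\Big)\big(e^{-p_i}-1+p_i\big)\,e^{-\sum_{j>i}p_j}\\
&\le\frac M2\sum_ip_i\prod_{j<i}(1-p_j)\le\frac M2.
\end{aligned}
$$

The sets $X_\tau$ are independent given $v$, and $\mathbb E\sum_\tau p_{v,\tau}\le\mathbb E|X\cap T|=\lambda$. Jensen's inequality and (6.2) now show that
$$\Pr[X\cap T=\varnothing]=\mathbb E\prod_\tau(1-p_{v,\tau})\ge e^{-\lambda}-\tfrac12\mathbb E M_v\ge e^{-\lambda}-\xi.$$
This is (iii).

By Lemma 6.2 and the choice of $L$, every acceptable partition has value at most $(1/2+3\xi)/k$. Every pair in the support of $\nu$ has similarity at least $1/k$. Lemma 3.2 therefore gives distortion at least
$$\frac{2}{1+6\xi}\ge2-12\xi\ge2-\varepsilon.$$
Together with Lemma 6.3, this proves the theorem. □

## 7. Can one avoid computing the distortion?

One might hope to find a good scheme, or to refute LSHability, without estimating the distortion. Our reductions limit both possibilities.

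**Corollary 7.1.** *Take any similarity, class of data sets, and hardness factor $\delta$ from Theorem 4.2, 4.3, 5.1, or 6.1, and fix $0<\zeta<1$.*

*(i) Unless NP = RP, no algorithm can, for every LSHable data set in the class, sample in expected polynomial time from a scheme of distortion at most $(1-\zeta)\delta$.*

*(ii) Unless NP = coNP, no sound proof system for non-LSHability has polynomial-size, polynomial-time checkable proofs for all data sets in the class whose distortion is at least $\delta$.*

*Proof.* Each reduction supplies an efficiently computable distribution $\nu$, a lower bound $\rho$ for $S$ on its support, and a rational $\beta$ with $\rho/\beta\ge\delta$. In the NO case, every acceptable partition has value at most $\beta$. The values of $\beta$ are $R/M$ in section 4, $3tR/(m\ell)$ in section 5, and $(1/2+3\xi)/k$ in section 6. All are at least inverse polynomial in the input size.

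In the YES case, a sampler as in (i) returns acceptable partitions of expected value at least $\rho/((1-\zeta)\delta)\ge(1+\zeta)\beta$. Values are at most 1, so a sample has value greater than $\beta$ with probability at least $\zeta\beta$.

Take $O(1/(\zeta\beta))$ samples, subject to a sufficiently large polynomial time limit. Accept if some sample is acceptable and has value greater than $\beta$. This accepts YES instances with probability at least $1/2$ and never accepts a NO instance, which proves (i).

A proof system as in (ii) would certify every NO instance and no YES instance. This would place an NP-hard problem in coNP. □

## 8. Conclusions.

For cosine, Braun–Blanquet, Sørensen–Dice, and $\mathrm{SORENSEN}_\gamma$, the bounds of [7] are essentially the best that efficient schemes can guarantee, unless NP = RP. This remains true when the scheme sees the entire data set and an exact LSH for it exists.

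Three questions remain. For Simpson on $[n]$, the threshold lies between $n^{1/2-\varepsilon}$ and $n$. The vectors in the cosine part of Theorem 5.1 have unequal nonzero entries, and we do not know whether $n^{1/2-\varepsilon}$-hardness holds for cosine on sets. Finally, the Sokal–Sneath similarities vanish only on complementary sets, so their thresholds appear to require a different method.
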